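# Limits to the Scalability of a Trust-Region Framework for Noisy Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diouane, El Hallaoui, Kadri and Lamghari recently analyzed the convergence of a trust-region framework for noisy Bayesian optimization (BO) and proposed STREGO as an implementation for high dimension. We ask how many evaluations the hypotheses of this analysis cost. We consider all instances that satisfy its accuracy assumption under Gaussian noise and visit at most $B\ge3$ new points per iteration, with an initial design of fixed size. The answer depends on an explicit function $\Lambda$ of the parameters. For linear objectives on $[0,1]^d$, the optimal worst-case expected number of evaluations needed to improve on a starting vertex is $\Lambda^{d/B+o(d)}$ if $\Lambda>1$, and polynomial otherwise. With the parameters of STREGO and the hypotheses of its convergence theorem, it lies between $1.98^d$ and $2^d$ for large $d$. For convex $1$-Lipschitz objectives on the unit ball, started at its center with a gap of at least $\epsilon\in[2/\sqrt d,1/4]$, it is $\exp(\widetilde\Theta(d/(B\epsilon^2)))$ up to polynomial factors when $\Lambda>1$. Finally, under the hypotheses of the convergence theorem, the worst-case global error on a Matérn class decays no faster than a power of the logarithm of the budget.

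## 1 Introduction

We study the number of evaluations needed to make progress on the problem
$$\min_{x\in\Omega} f(x),$$
where $\Omega\subset\mathbb R^d$ is a convex body and $f$ is Lipschitz continuous. A call to the oracle at $x$ returns $f(x)+\sigma Z$, where $\sigma>0$ and $Z$ is a new independent standard normal variable.

TREGO [10] combines global BO steps with local steps in a trust region. Diouane *et al.* [9] extended it to noisy evaluations. Their framework leaves the candidates and the estimates unspecified, and prescribes only the acceptance test and the update of the radius $\Delta_k$. If the estimates have errors of order $\Delta_k^2$ in a probabilistic sense, then $\Delta_k\to0$ almost surely and a stationarity condition holds along refining directions. Their implementation, STREGO, visits at most four new points per iteration in any dimension. No bound on the number of evaluations is given.

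Accuracy assumptions of this kind were developed for trust-region methods by Chen *et al.* [6] and for nonsmooth direct search by Audet *et al.* [2]. On smooth unconstrained problems, they lead to polynomial bounds. Blanchet *et al.* [3] and Dzahini [11] bounded the expected number of iterations. Jin *et al.* [13] bounded the total number of samples by controlling the smallest radius. Their bounds depend on the balance between the contraction factor and the reliability of the estimates. Shashaani *et al.* [17] analyzed adaptive sampling in random subspaces. Rinaldi *et al.* [16] and Ding *et al.* [8] reduced the usual sample size $\Delta_k^{-4}$ by changing the assumption.

Negative results are also available. Huang and Zhang [12] proved that probabilistic direct search can fail to converge when it polls too few directions. Their result assumes a probabilistic ascent property of the directions, so it does not cover arbitrary surrogates. For convex minimization from exact values, Kerger [14] proved a nearly quadratic lower bound in $d$, and Zhang *et al.* [19] obtained nearly optimal bounds for randomized algorithms. Lower bounds valid for all algorithms are necessarily polynomial, since noisy convex problems can be solved with polynomially many evaluations [1].

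These works leave the following question open. Can a good enough surrogate make the framework of [9] scalable while its accuracy assumption holds?

We give three answers, for instances that satisfy this assumption and visit at most $B$ new points per iteration. First, for linear objectives on a box, a starting vertex, and fixed $B\ge3$ and initial design size, we determine the exact exponential rate of the worst-case expected cost (Theorems 4.1 and 5.1). This cost is exponential in $d$ exactly when the constant $\Lambda$ in (2) exceeds one. The instance that attains the rate accepts an uphill step on purpose. Second, for convex objectives on a ball and $\Lambda>1$, we determine the exponent up to logarithmic terms (Theorems 4.2 and 5.2). With a small initial design, polynomial expected cost then requires nearly $d^2$ new points per iteration. Third, under the parameter condition of [9], we show that the polynomial global rate of BO on Matérn classes deteriorates to a logarithmic one, whatever the starting point (Theorem 4.3). To our knowledge, no exponential lower bound was known for methods of this type with arbitrary candidates and estimators.

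Section 2 defines the model. Section 3 studies runs of unsuccessful iterations. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 specializes them to STREGO, and Section 7 concludes.

## 2 Preliminaries: the framework and its cost

We first recall Algorithm 1 of [9] and then define the quantity to be bounded.

### 2.1 The framework

The parameters are $\delta_0,\kappa>0$, $0<r_{\min}<r_{\max}$ and $0<\beta_2\le\beta_1\le\beta_0<1<\gamma$, with $\gamma\beta_2\ge1$. The norm $\|\cdot\|$ is the Euclidean or the maximum norm. An initial design of at most $N_0$ points is evaluated. It contains the first incumbent $X_0=x_0$, and $\Delta_0=\delta_0$. Iteration $k$ proceeds as follows.

1. Compute an estimate $F_k$ of $f(X_k)$, a global candidate in $\Omega$ and an estimate of its value. A candidate is *accepted* if its estimate is at most $F_k-\frac\kappa2\Delta_k^2$.
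2. If the global candidate is rejected, test in the same way a local candidate chosen in
$$\overline\Omega_k=\{x\in\Omega:\ r_{\min}\Delta_k\le\|x-X_k\|\le r_{\max}\Delta_k\},$$
provided that this set is nonempty.
3. If a candidate is accepted, the iteration is *successful*. The candidate becomes $X_{k+1}$, and $\Delta_{k+1}=\gamma\Delta_k$.
4. Otherwise $X_{k+1}=X_k$. The radius is multiplied by $\beta_0$ if $\overline\Omega_k=\emptyset$, by $\beta_2$ if the local estimate is at least $F_k+\frac\kappa2\Delta_k^2$ (a *certain failure*), and by $\beta_1$ in the remaining case (an *uncertain failure*).

Let $X_k^s$ be the last candidate tested and $F_k^s$ its estimate. Let $\mathcal F_{k-1}$ be generated by everything drawn or observed before iteration $k$, including the initial design. The analysis of [9] rests on the following assumption, where $p\in(\frac12,1)$, $0<\varepsilon_f\le\kappa/8$ and $\varepsilon_v>0$.

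**Assumption 2.1.** Conditionally on $\mathcal F_{k-1}$, the errors $|F_k-f(X_k)|$ and $|F_k^s-f(X_k^s)|$ are both at most $\varepsilon_f\Delta_k^2$ with probability at least $p$, and each has second moment at most $\varepsilon_v^2\Delta_k^4$.

The convergence theorem of [9] also requires that, for some $\nu\in(0,1)$,
$$\frac{\nu}{1-\nu}\ge\frac8\kappa\max\{1-\beta_0^2,\gamma^2-1\},\qquad 4\nu\varepsilon_v\sqrt{1-p}\le(1-\nu)(1-\beta_0^2)p.\tag{1}$$
Our results involve the two constants
$$\theta=\min\Big\{1-p,\ \frac{16\varepsilon_v^2}{\kappa^2}\Big\}\in\big(0,\tfrac12\big),\qquad \Lambda=\frac{1-\theta}{\beta_2^4}.\tag{2}$$
We assume (1) only where stated. Since a minimum is at most a geometric mean, (1) implies
$$\theta\le\frac{4\varepsilon_v\sqrt{1-p}}{\kappa}\le\frac{1-\beta_0^2}{8(\gamma^2-1)}.\tag{3}$$

### 2.2 Certified instances

An *instance* is any Borel randomized rule that produces the initial design, the candidates and the estimates, with almost surely finitely many calls at each step. It may use all past data. It *visits* a point if it calls the oracle there or uses the point as a candidate.

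**Definition 2.1.** An instance has *width* $B$ if each iteration visits at most $B$ points not visited before. It is *certified* if it satisfies Assumption 2.1 for every Lipschitz function on $\Omega$.

The width does not limit replication. Let $W_k$ be the number of calls in iteration $k$. The *first improvement* is the first iteration with $f(X_{k+1})<f(x_0)$. Let $T$ be the total number of calls up to the end of that iteration, with $T=\infty$ if there is none. For a class $\mathcal C$ of objectives, define
$$\mathcal N(\mathcal C)=\inf\ \sup_{f\in\mathcal C}\ \mathbb E_f\,T,$$
where the infimum is over certified instances of width $B$ started at $x_0=0$. We consider two classes.

- On $\Omega=[0,1]^d$, the class $\mathcal L_d$ consists of the functions $b+\langle a,x\rangle$ with $\|a\|_\infty\le2$ and $\min_i a_i\le-1$.
- On the Euclidean unit ball, the class $\mathcal C_{d,\epsilon}$ consists of the convex functions that are $1$-Lipschitz for $\|\cdot\|_2$ and satisfy $\min f\le f(0)-\epsilon$.

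The first class is easy outside the framework. Averaging at each basis vector $e_i$ finds an improving point with high probability in $O(d\log d)$ calls.

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the meaning of "large $d$" depend only on $\sigma$ and on the parameters of Section 2.1 other than $N_0$.

## 3 Runs of unsuccessful iterations

Throughout this section, the instance is certified. We first show that no estimator, including a posterior mean, avoids the sample size $\Delta_k^{-4}$.

**Lemma 3.1.** *Let $c_0=\sigma^2/(1024\,\varepsilon_v^2)$. Then $\mathbb P_f(W_k>c_0\Delta_k^{-4}\mid\mathcal F_{k-1})\ge\frac34$ almost surely.*

*Proof.* Fix one of the finitely many possible values $\delta$ of $\Delta_k$. Put $h=8\varepsilon_v\delta^2$ and $m=c_0\delta^{-4}=\sigma^2/(16h^2)$. The history before iteration $k$ contains finitely many Gaussian observations, so its laws under $f$ and $f+h$ are equivalent. For almost every history with $\Delta_k=\delta$, Assumption 2.1 therefore holds for both functions. Condition on such a history.

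The event $A=\{W_k\le m,\ F_k<f(X_k)+h/2\}$ is determined by the internal randomness and at most $m$ new observations. The Kullback–Leibler divergence between their two laws is at most $mh^2/(2\sigma^2)=1/32$. Pinsker's inequality gives $\mathbb P_f(A)\le\mathbb P_{f+h}(A)+\frac18$. By Chebyshev's inequality, both $\mathbb P_{f+h}(A)$ and $\mathbb P_f(F_k\ge f(X_k)+h/2)$ are at most $\frac1{16}$. Hence $\mathbb P_f(W_k\le m)\le\frac14$. ∎

Next, let $D_k=(F_k-f(X_k))-(F_k^s-f(X_k^s))$. Conditionally on $\mathcal F_{k-1}$, its second moment is at most $4\varepsilon_v^2\Delta_k^4$, and $|D_k|\le\frac\kappa4\Delta_k^2$ with probability at least $p$. A success without a true decrease requires $D_k\ge\frac\kappa2\Delta_k^2$. Therefore
$$\mathbb P_f\big(\text{iteration $k$ is successful and } f(X_k^s)\ge f(X_k)\ \big|\ \mathcal F_{k-1}\big)\le\theta.\tag{4}$$

For the rest of the section, let $x_0=0$, $e_1\in\Omega$ and $\tau\in(0,\frac12]$. Let $k_0\ge0$ be the least integer for which $\delta=\delta_0\beta_0^{k_0}$ satisfies
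$$r_{\min}\delta\le1,\qquad \kappa\delta\le\tau r_{\min},\qquad \frac{16\varepsilon_v^2\delta^2}{\tau^2r_{\min}^2}\le\frac{1-\beta_0^2}{8}.$$
Then $k_0\le C\log(1/\tau)$.

**Definition 3.1.** A point $x$ is *$\tau$-low* if $f(x)<f(0)+\tau\|x\|_2$. Iteration $k$ is *blocked* if it visits no $\tau$-low point, is unsuccessful and, when $k\ge k_0$, is a certain failure. We denote by $E_K$ the event that the initial design has no $\tau$-low point and iterations $0,\dots,K-1$ are blocked.

On $E_K$, one has
$$X_K=0,\qquad T\ge W_K,\qquad \Delta_K\le\delta_0\min\{\beta_0^K,\beta_2^{K-k_0}\}.\tag{5}$$

**Lemma 3.2.** *There are numbers $\pi_k\ge\frac38$, with $\prod_{k<K}\pi_k\ge\frac34(1-\theta)^K$ for all $K$, such that the following holds on $E_k$. Conditionally on $\mathcal F_{k-1}$, iteration $k$ is blocked or visits a $\tau$-low point with probability at least $\pi_k$.*

*Proof.* For $k\ge k_0$, the trust region contains $r_{\min}\Delta_ke_1$ and is nonempty. Suppose that iteration $k$ visits no $\tau$-low point and is not blocked. Then either it is a success as in (4), or $k\ge k_0$ and it is an uncertain failure. In the second case,
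$$D_k>\tau r_{\min}\Delta_k-\tfrac\kappa2\Delta_k^2\ge\tfrac12\tau r_{\min}\Delta_k.$$
By Chebyshev's inequality, this has probability at most $\eta_k=\frac18(1-\beta_0^2)\beta_0^{2(k-k_0)}$. Put $\eta_k=0$ for $k<k_0$ and $\pi_k=1-\theta-\eta_k$. The claims follow from $\sum_k\eta_k=\frac18$ and $\pi_k\ge(1-\theta)(1-2\eta_k)$. ∎

We now turn a lower bound for exact queries into a long run of blocked iterations. The run may have exponentially small probability, so a union bound is not sufficient. We use rejection sampling instead.

**Proposition 3.1.** *Let $f$ be a random Lipschitz function. Suppose that every randomized algorithm making $N_0+12BK$ exact evaluations queries a $\tau$-low point with probability at most $\frac14$. Then every certified instance of width $B$ satisfies $\mathbb P(E_K)\ge\frac38(1-\theta)^K$, where the probability includes the draw of $f$.*

*Proof.* Simulate the instance by evaluating $f$ exactly at each visited point, starting with $0$, and adding artificial noise. Stop upon finding a $\tau$-low point or completing $K$ blocked iterations. If an iteration visits no $\tau$-low point and is not blocked, discard it and repeat it from the same history with fresh randomness.

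By Lemma 3.2, the expected total number of attempts is at most $8K/3$. It exceeds $12K$ with probability less than $\frac14$. Each attempt needs at most $B$ exact evaluations. By hypothesis, the simulation therefore completes $K$ blocked iterations with probability at least $\frac12$.

Let $\Pi_k\ge\pi_k$ be the conditional probability in Lemma 3.2. The retained attempt has the law of iteration $k$ conditioned on an event of probability $\Pi_k$. Consequently,
$$\frac12\le\mathbb E\Big[\mathbf 1_{E_K}\prod_{k<K}\Pi_k^{-1}\Big]\le\frac{\mathbb P(E_K)}{\frac34(1-\theta)^K}.\qquad∎$$

## 4 Lower bounds

We use a standard consequence of rotational invariance. Let $G$ be a standard Gaussian vector. Let $u_1,u_2,\dots$ be orthonormal, with $u_j$ a Borel function of $y_1,\dots,y_{j-1}$, where $y_j=\langle u_j,G\rangle$. Then the $y_j$ are independent standard normal variables. Given $y_1,\dots,y_m$, the component of $G$ orthogonal to $u_1,\dots,u_m$ is standard Gaussian in that complement.

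### 4.1 Linear objectives

The idea is to start from objectives minimized at $0$, on which the radius collapses, and then to insert a descent direction that the run does not detect.

**Theorem 4.1.** *Fix $B$ and $N_0$, and assume $\Lambda>1$. For large $d$,*
$$\mathcal N(\mathcal L_d)\ge\Lambda^{d/B}\exp(-Cd^{3/4}),$$
*where the constants may depend on $B$ and $N_0$.*

*Proof.* Fix a certified instance and identify $a$ with the function $\langle a,\cdot\rangle$. Let $K$ be the largest integer such that $m=N_0+B(K+1)\le d-d^{3/4}$. Let $\mathcal Q=[\frac14,\frac12]^d$ and $\tau=\frac14$. Let $H$ be the event that the first $K$ iterations are unsuccessful and
$$W_K>t:=c_0\delta_0^{-4}\beta_2^{-4(K-k_0)}.$$
This event depends only on the run, and it implies $T>t$ for any objective. For $a\in\mathcal Q$, no point is $\tau$-low. Lemmas 3.1 and 3.2 and (5) give
$$\mathbb P_a(H)\ge\tfrac12(1-\theta)^K\qquad(a\in\mathcal Q).\tag{6}$$

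Fix the internal randomness and the noise variables. Through iteration $K$, the run is then determined by at most $m$ adaptive linear measurements of $a$. Orthonormalize the visited points in order, using a fixed rule to supply a new direction when a measurement is redundant or missing. This gives $u_1,\dots,u_m$, which we complete to an orthonormal basis by a fixed rule.

Put $y_j=\langle u_j,a\rangle$. Each $u_j$ depends only on the $y_i$ with $i\le\min\{j-1,m\}$. The map $a\mapsto y$ is a Borel bijection, with inverse $y\mapsto\sum_jy_ju_j$. It preserves the Euclidean norm and the standard Gaussian measure, and hence Lebesgue measure.

Let $P$ be the orthogonal projector onto the span of $u_{m+1},\dots,u_d$, and let $i$ be the first index maximizing $P_{ii}$. Then $P_{ii}\ge(d-m)/d\ge d^{-1/4}$. Since $|P_{ij}|\le\sqrt{P_{ii}P_{jj}}$, the vector $w=Pe_i/P_{ii}$ satisfies
$$w_i=\|w\|_\infty=1,\qquad \|w\|_2^2=1/P_{ii}\le d^{1/4}.$$
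In the coordinates $y$, the map $a\mapsto a-\frac32w$ translates the last $d-m$ coordinates by a function of the first $m$. It is thus a volume-preserving bijection, and it leaves the run through iteration $K$ unchanged. It maps $\mathcal Q$ into the nonrandom set
$$\mathcal Q'=\{a\in\mathcal L_d:\ \operatorname{dist}(a,\mathcal Q)\le R\},\qquad R=\tfrac32d^{1/8},$$
where the distance is Euclidean. Averaging over the randomness gives
$$\int_{\mathcal Q'}\mathbb P_a(H)\,da\ge\int_{\mathcal Q}\mathbb P_a(H)\,da.\tag{7}$$

To compare the two volumes, we use the Gaussian integral familiar from the Wills functional. With $\lambda=d^{1/4}$,
$$\operatorname{vol}\mathcal Q'\le e^{\pi\lambda^2R^2}\int_{\mathbb R^d}e^{-\pi\lambda^2\operatorname{dist}(a,\mathcal Q)^2}da=e^{\pi\lambda^2R^2}\Big(\frac14+\frac1\lambda\Big)^d\le e^{12d^{3/4}}\operatorname{vol}\mathcal Q.$$
By (6) and (7), some $a\in\mathcal L_d$ has $\mathbb P_a(H)\ge\frac12e^{-12d^{3/4}}(1-\theta)^K$. For this objective, $\mathbb E_aT\ge ce^{-12d^{3/4}}\Lambda^K$. Finally, $K\ge d/B-Cd^{3/4}$. ∎

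### 4.2 Convex objectives

A linear function is determined by $d+1$ values, so Theorem 4.1 can be escaped by taking $B$ or $N_0$ of order $d$. This is not enough for convex functions.

The next lemma is a variant of the lower bound of Zhang *et al.* [19], which followed Kerger [14]. The use of a maximum of linear functions, the product structure of the remaining uncertainty and the order of the bound come from these works. We include a proof because we need to exclude all $\tau$-low points, and not only nearly optimal ones.

**Lemma 4.1.** *Let $d\ge1024$, $1\le\ell\le d/64$ and $\tau=1/(16\sqrt\ell)$. There is a distribution on $\mathcal C_{d,1/(4\sqrt\ell)}$ under which any randomized algorithm making $m\le\ell d/(4096\log(2\ell))$ exact evaluations queries a $\tau$-low point with probability at most $\frac14$.*

*Proof.* Let $G$ be an $\ell\times d$ standard Gaussian matrix with rows $g_i$, and set
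$$f(x)=\frac1{2\sqrt d}\max_i\langle g_i,x\rangle+\frac{\|x\|_2}{8\sqrt\ell}.$$
The singular values of $G$ lie within $\sqrt\ell+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [7]. With probability at least $\frac12$, they therefore lie in $[\frac34\sqrt d,\frac54\sqrt d]$. On this event, $f$ is $1$-Lipschitz, and the equations $\langle g_i,x\rangle=-\frac34\sqrt{d/\ell}$ have a common solution in the unit ball. At this solution, $f(x)\le-1/(4\sqrt\ell)$. We take the distribution conditioned on this event. It suffices to prove the bound $\frac18$ without conditioning, for a deterministic algorithm.

Let $x_j$ be the queries and let $Y$ list the values $y_j=\max_i\langle g_i,x_j\rangle$. Let $I^*$ list the least maximizing indices. For a fixed list $I=(i_1,\dots,i_m)$, consider the run that receives $y_j=\langle g_{i_j},x_j\rangle$ instead, and call its answers $Y_I$. Let $P_I$ be the orthogonal projector of $\mathbb R^{\ell d}$ onto the span of the vectors $e_{i_j}\otimes x_j$ of this run. Write $|\cdot|$ for the Euclidean norm of $\mathbb R^{\ell d}$.

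Given $Y_I$, the vector $G$ is Gaussian with mean $P_IG$ and covariance $\mathrm{Id}-P_I$, and its rows are independent. Moreover, $\mathbb E\,e^{|P_IG|^2/4}\le2^{m/2}$. Given $Y_I$, the event $\{I^*=I\}$ imposes linear inequalities on each row separately, and on this event $Y=Y_I$. Hence the rows remain independent given $(I^*,Y)$. The conditional covariance of $G$ is at most $\mathrm{Id}$, because this holds for any standard Gaussian restricted to a convex set [4].

Let $\bar G=\mathbb E[G\mid I^*,Y]$ and $\rho_I=\mathbb P(I^*=I\mid Y_I)$. On $\{I^*=I\}$, write $\bar G=P_IG+v$, where $P_Iv=0$. Jensen's inequality gives
$$e^{|v|^2}\le\mathbb E\big[e^{\langle v,G\rangle}\mid Y_I,\ I^*=I\big]\le e^{|v|^2/2}/\rho_I.$$
In particular, $e^{|v|^2/4}\le1/\rho_I$. It follows that
$$\mathbb E\,e^{|\bar G|^2/4}\le\sum_I\mathbb E\big[\mathbf 1_{\{I^*=I\}}\,e^{|P_IG|^2/4}/\rho_I\big]\le\ell^m2^{m/2},$$
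and so $\mathbb E|\bar G|^2\le4m\log(2\ell)$.

For $i\ne j$, conditional independence gives $\mathbb E\langle\bar g_i,\bar g_j\rangle=\mathbb E\langle g_i,g_j\rangle=0$. Let $S=\ell^{-1/2}\sum_ig_i$. Every unit vector $u$ determined by $Y$ therefore satisfies
$$\mathbb E\langle S,u\rangle^2\le1+\mathbb E\big\|\mathbb E[S\mid I^*,Y]\big\|_2^2=1+\frac{\mathbb E|\bar G|^2}{\ell}\le\frac d{512}.$$
If a $\tau$-low point is queried, let $u$ be the direction of the first such point. Then $\langle g_i,u\rangle<-\frac18\sqrt{d/\ell}$ for every $i$, so that $\langle S,u\rangle^2>d/64$. Markov's inequality gives the bound $\frac18$. ∎

Combining this lemma with Proposition 3.1 moves the query complexity into the exponent.

**Theorem 4.2.** *Let $d\ge1024$, $2/\sqrt d\le\epsilon\le\frac14$, $M=d/(\epsilon^2\log(1/\epsilon))$ and $N_0\le2^{-19}M$.*

*(i) For every certified instance of width $B$ started at $0$ and every integer $0\le K\le2^{-23}M/B$, some $f\in\mathcal C_{d,\epsilon}$ satisfies*
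$$\mathbb P_f\big(T>c_0\delta_0^{-4}\beta_0^{-4K}\big)\ge\tfrac14(1-\theta)^K.$$

*(ii) If $\Lambda>1$, then*
$$\mathcal N(\mathcal C_{d,\epsilon})\ge\epsilon^{C}\exp\Big(\frac{c\,d}{B\epsilon^2\log(1/\epsilon)}\Big).$$

*Proof.* Take $\ell=\lfloor1/(16\epsilon^2)\rfloor$. Then $1/(32\epsilon^2)\le\ell\le d/64$ and
$$N_0+12BK\le2^{-18}M\le\frac{\ell d}{4096\log(2\ell)}.$$
By Lemma 4.1 and Proposition 3.1, some $f\in\mathcal C_{d,\epsilon}$ has $\mathbb P_f(E_K)\ge\frac38(1-\theta)^K$. By Lemma 3.1, the event $E_K\cap\{W_K>c_0\Delta_K^{-4}\}$ has probability at least $\frac14(1-\theta)^K$. The first bound on $\Delta_K$ in (5) gives (i). The second gives $\mathbb E_fT\ge c\beta_2^{4k_0}\Lambda^K$. Since $\tau\ge\epsilon/4$, one has $k_0\le C\log(1/\epsilon)$. Taking the largest admissible $K$ proves (ii). ∎

### 4.3 Global optimization

In the preceding bounds, the hard objective depends on the starting point. We now let the instance choose this point. Let $\mathcal H^\alpha$ be the reproducing kernel Hilbert space of a Matérn kernel of smoothness $\alpha$ on $[0,1]^d$. Its norm is equivalent to the Sobolev norm of order $\alpha+d/2$. On its unit ball, BO attains the error $\widetilde O(n^{-\alpha/(2\alpha+d)})$ with $n$ noisy calls [18].

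**Theorem 4.3.** *Assume (1) and let $n\ge2$. Consider a certified instance of width $B$ with any rule for choosing $x_0$. Let $\widehat X$ be any point computed from its first $n$ calls. There is a smooth $f$ in the unit ball of $\mathcal H^\alpha$ such that*
$$\mathbb P_f\Big(f(\widehat X)-\min f\ge c\,(N_0+B\log n)^{-\alpha/d}\Big)\ge\frac12,$$
*where $c$ may also depend on $d$ and on the kernel.*

*Proof.* Run the instance on $f=0$. By (4), $\mathbb E\Delta_k^2\le\delta_0^2\rho^k$, where $\rho=\theta\gamma^2+(1-\theta)\beta_0^2$. By (3), $\rho\le1-\frac38(1-\beta_0^2)<1$. For $K=\lceil C\log n\rceil$, Markov's inequality gives $c_0\Delta_K^{-4}\ge n$ with probability at least $\frac89$. By Lemma 3.1, the event $A=\{W_K>n\}$ has probability at least $\frac23$. On $A$, the first $n$ calls and $\widehat X$ involve at most $m=N_0+B(K+1)+1$ points.

We finish with the bump argument of Bull [5]. Divide the box into $j^d$ equal cubes, where $j$ is the least integer with $j^d\ge6m$. For some cube, the probability that $A$ holds and its interior contains one of these points is at most $\frac16$. This interior is therefore missed with probability at least $\frac12$.

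Let $z$ be the center of this cube. Fix a smooth function $\varphi$ supported in $(-\frac12,\frac12)^d$ with $\max\varphi=1$. For small $c$, the function $f(x)=-cj^{-\alpha}\varphi(j(x-z))$ has norm at most one. Couple the runs on $0$ and on $f$ by using the same randomness. When the cube is missed, the runs agree and the error is $cj^{-\alpha}$. ∎

## 5 Upper bounds

We now show that Theorem 4.1 has the exact exponential rate, and that the exponent of Theorem 4.2 is correct up to logarithmic terms. Throughout this section, $d$ is large and the initial design is $\{0\}$.

### 5.1 Common ingredients

A *standard estimate* at iteration $k$ is the average of
$$n_k=\big\lceil2\sigma^2d^4(d+k)^5\min\{\Delta_k,1\}^{-4}\big\rceil$$
new calls. Estimates are standard unless stated otherwise. They satisfy Assumption 2.1 for every $f$. By default, the global candidate is the incumbent and the local candidate is any point of $\overline\Omega_k$. An infeasible prescribed candidate is replaced by the default, and other infeasible calls are skipped.

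Our instances use a bounded number of standard estimates per iteration. Since $\Delta_k\ge\delta_0\beta_2^k$, those of the first $k$ iterations cost at most $d^Ce^{Ck}$ calls. We realize their errors as $\sigma Z/\sqrt{n_k}$, using an array of independent standard normal variables drawn in advance and hidden from the instance.

Call iteration $k$ *clean* if all its variables satisfy $|Z|\le\sqrt2(d+k)^{5/2}$. Let $U$ be the least index from which all iterations are clean. The Gaussian tail bound gives
$$\mathbb P(U=l)\le C\exp\big(-(d+l-1)^5\big)\qquad(l\ge1),\tag{8}$$
and $U$ is almost surely finite. In a clean iteration, each standard estimate has error at most $d^{-2}\Delta_k^2\le\frac\kappa8\Delta_k^2$. If all its estimates are standard, then:

- **(a)** an accepted candidate decreases $f$ by at least $\frac\kappa4\Delta_k^2$;
- **(b)** a global candidate that decreases $f$ by at least $\kappa\Delta_k^2$ is accepted.

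A *good proposal* is a global candidate $z$ with $f(z)\le f(0)-d^{-1/2}$. Define $\bar\delta>0$ by $\kappa\bar\delta^2=d^{-1/2}$. Until the first improvement, $f(X_k)\ge f(0)$. By (b), a good proposal made with $\Delta_k\le\bar\delta$ then produces an improvement. The next lemma controls the rare runs with $U>0$.

**Lemma 5.1.** *Suppose that $f\le f(0)+2d$ and that (a) and (b) hold from iteration $l$ on. Then at most $C(l+d^2)$ good proposals precede the first improvement.*

*Proof.* It suffices to count the iterations $k\ge l$ that precede the first improvement and have $\Delta_k>\bar\delta$. By (a), at most $Cd^{3/2}$ successes in this period have $\Delta_k>\beta_0\bar\delta/\gamma$. Consider $\max\{0,\log(\Delta_k/(\beta_0\bar\delta))\}$. At $k=l$, this quantity is at most $C(l+\log d)$. It increases only at these successes, by at most $\log\gamma$ each time. Every failure with $\Delta_k>\bar\delta$ decreases it by at least $\log(1/\beta_0)$. The bound follows. ∎

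### 5.2 An optimal instance for linear objectives

The instance below spends the errors allowed by Assumption 2.1 on one small uphill step. It then comes back down in tiny steps. Their successes keep the radius from collapsing while the coordinates are examined.

**Theorem 5.1.** *Fix $B\ge3$. For large $d$,*
$$\mathcal N(\mathcal L_d)\le d^C\max\{1,\Lambda\}^{d/B},$$
*where the constants may depend on $B$.*

*Proof.* To *scan* coordinate $i$, compute a standard estimate $F$ at $X_k+r_{\min}\Delta_ke_i$ and record $(F-F_k)/(r_{\min}\Delta_k)$. Put $\theta'=\theta(1+2/d)^{-2}$. The instance has four stages.

1. *Find an uphill direction.* At each iteration, draw the global candidate $v$ uniformly in $\Omega$. If $\Delta_k\le d^{-3}$ and the estimate at $v$ is at least $F_k+2/d$, retain $v$ and go to Stage 2. If this does not happen within $d$ iterations, go to Stage 4.
2. *Try to climb.* At each iteration, toss a coin that shows heads with probability $\theta'$.
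   - On tails, scan the next $B$ coordinates, or all that remain, and use one of the scanned points as the local candidate. Go to Stage 4 once all coordinates are scanned.
   - On heads, put $t=\kappa\Delta_k^2/d^3$ and take $tv$ as the global candidate. Add $\frac\kappa4(1+\frac1d)\Delta_k^2$ to the estimate at the incumbent and subtract the same amount from the estimate at $tv$. Then go to Stage 3.
3. *Descend slowly.* For $i=1,\dots,d$, perform one iteration that scans coordinate $i$. Its global candidate is $X_k-\frac t{2d}v$ and its local candidate is $X_k+r_{\min}\Delta_kv/\|v\|$.
4. *Finish.* Propose $e_1,\dots,e_d$ cyclically as global candidates. Start from the coordinate with the smallest recorded quotient, if there is one.

The width is at most $B$, and Stage 4 begins by iteration $3d$.

*Certification.* Only Stage 2 needs to be checked. There, the probability of an inaccurate estimate is at most $\theta'+Ce^{-d^5}\le\theta\le1-p$. Since $\sqrt\theta\le4\varepsilon_v/\kappa$, each error has conditional $L^2$ norm at most
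$$\Big(\sqrt{\theta'}\,\frac\kappa4\Big(1+\frac1d\Big)+d^{-2}\Big)\Delta_k^2\le\Big(\varepsilon_v\frac{d+1}{d+2}+d^{-2}\Big)\Delta_k^2\le\varepsilon_v\Delta_k^2.$$

*The run when $U=0$.* Let $f=b+\langle a,\cdot\rangle\in\mathcal L_d$, and follow the run until the first improvement. By (a), the incumbent stays at $0$ until heads occurs. During this period, $\Delta_k\le d^{-3}$ for $k\ge k_1=\lceil C\log d\rceil$.

In Stage 1, a draw with $k\ge k_1$ and $|\langle a,v\rangle|\ge3/d$ either ends the stage or gives an improvement. Extend the draws to an infinite independent sequence, and let $J_1$ be one plus the first such index. Since $\|a\|_\infty\ge1$, the density of $\langle a,v\rangle$ is at most one. Hence
$$\mathbb P(J_1>k_1+j)\le(6/d)^j.$$
The retained vector satisfies $1/d\le\langle a,v\rangle\le2d$, and thus $\|v\|\ge1/(2d^2)$.

Let $J_2$ be the number of tails before the first heads in the sequence of coins, capped at $\lceil d/B\rceil$. It is independent of $J_1$. Suppose that heads occurs at radius $\delta$. The difference between the two estimates is at most
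$$2dt+2d^{-2}\delta^2-\tfrac\kappa2\big(1+\tfrac1d\big)\delta^2\le-\tfrac\kappa2\delta^2,$$
so $tv$ is accepted. We claim that, throughout Stage 3 and at its end,
$$X_k\in\{\lambda v:\ t/2\le\lambda\le t\},\qquad \frac{\beta_2\delta}{\sqrt{2d^5}}\le\Delta_k\le\gamma d^{-3}.$$
Under these bounds, all prescribed points are feasible. The local candidate is uphill and is rejected by (a). The global candidate decreases $f$ by an amount between $t/(2d^2)$ and $t$. It is accepted if $\Delta_k\le\delta/\sqrt{2d^5}$, by (b). It is rejected if $\Delta_k\ge d^{-3}$, by (a). As there are only $d$ steps, the claim follows by induction.

All recorded quotients have errors below $\frac14$. If Stage 2 was entered, the first candidate $e_i$ of Stage 4 therefore has $a_i\le-\frac12$ and is accepted. Thus, if $U=0$ and $J_1\le d$,
$$T\le d^C\beta_2^{-4(J_1+J_2)}.\tag{9}$$

*The expected cost.* One has $\mathbb E\beta_2^{-4J_1}\le d^C$. Since $(1-\theta')/(1-\theta)=1+O(1/d)$,
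$$\mathbb E\beta_2^{-4J_2}\le\sum_{j=0}^{\lceil d/B\rceil}\big((1-\theta')\beta_2^{-4}\big)^j\le Cd\max\{1,\Lambda\}^{d/B}.$$
The right-hand side of (9) therefore has the required expectation.

If $U=0$ and $J_1>d$, an improvement still occurs within $3d+1$ iterations. Indeed, if Stage 2 is skipped, one cycle of Stage 4 suffices. This case contributes at most $e^{Cd}(6/d)^{d-k_1}=o(1)$.

If $U=l\ge1$, apply Lemma 5.1 from iteration $\max\{l,3d\}$. Stage 4 makes a good proposal every $d$ iterations, so $T\le\exp(Cd(l+d^2))$. By (8), these cases contribute $o(1)$ in total. ∎

### 5.3 A nearly optimal instance for convex objectives

We need a solver whose failure probability can be reduced without visiting more points. It uses finite differences at a random point, an idea taken from Lee *et al.* [15].

**Lemma 5.2.** *Let $2/\sqrt d\le\epsilon\le\frac14$ and $0<\zeta\le\frac12$. There is a procedure that visits at most $Cd/\epsilon^2$ points and makes at most $(d/\zeta)^C$ calls, with the following property. For every $f\in\mathcal C_{d,\epsilon}$, its output $z$ satisfies $f(z)\le f(0)-\epsilon/2$ with probability at least $1-\zeta$.*

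*Proof.* The ball of radius $1-\epsilon/8$ contains a point $x^*$ with $f(x^*)\le f(0)-7\epsilon/8$. On this ball, run $m=\lceil256/\epsilon^2\rceil$ projected subgradient steps from $0$ with step size $1/(2\sqrt m)$. Let $z$ be the average of the $m$ points from which a step is taken.

Put $\rho=\epsilon/(32\sqrt d)$ and $h=\zeta\rho\epsilon/(48md)$. At an iterate $x$, draw $y$ uniformly in $x+[-\rho,\rho]^d$. Use the vector $\hat g$ of forward differences at $y$ with increment $h$, where each value is an average of $\lceil\sigma^2h^{-4}\rceil$ calls. All these points are feasible, and the stated counts hold.

By convexity, the exact $i$th difference quotient lies almost surely between $\partial_if(y)$ and $\partial_if(y+he_i)$. Integrating in $y_i$ shows that the mean gap between these two numbers is at most $h/\rho$. The noise adds a mean error of at most $2h$. Hence $\mathbb E\|\hat g-\nabla f(y)\|_2\le3dh/\rho$.

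With probability at least $1-\zeta$, all $m$ errors are thus at most $\epsilon/16$. On this event, $\|\hat g\|_2\le2$. Since $\|x-y\|_2\le\epsilon/32$, one also has
$$f(x)-f(x^*)\le\langle\nabla f(y),x-x^*\rangle+\frac\epsilon{16}\le\langle\hat g,x-x^*\rangle+\frac{3\epsilon}{16}.$$
Telescoping $\|x-x^*\|_2^2$ bounds the average of $\langle\hat g,x-x^*\rangle$ by $2/\sqrt m\le\epsilon/8$. Therefore $f(z)\le f(x^*)+5\epsilon/16\le f(0)-\epsilon/2$. ∎

**Theorem 5.2.** *For large $d$, every $B\ge3$ and $2/\sqrt d\le\epsilon\le\frac14$,*
$$\mathcal N(\mathcal C_{d,\epsilon})\le d^C\exp\Big(\frac{Cd}{B\epsilon^2}\Big).$$

*Proof.* Group the iterations into rounds of length $L=\lceil C_1(d/(B\epsilon^2)+\log d)\rceil\le Cd^2$. In each round, run an independent copy of the procedure of Lemma 5.2, at the rate of $B-2$ points per iteration. Use its output as the global candidate of the last iteration. Choose $C_1$ so that the procedure finishes in time and $\delta_0\beta_0^{L-1}\le\bar\delta$. This instance is certified and has width at most $B$.

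It uses at most three standard estimates per iteration. The first $j$ rounds therefore cost at most $(d/\zeta)^Ce^{C_2Lj}$ calls, where $C_2$ does not depend on $\zeta$. Take $\zeta=\frac12e^{-C_2L}$. Let $R_n$ be the index of the $n$th round whose output is a good proposal. These indices are independent of $U$. Since $\epsilon/2\ge d^{-1/2}$, their increments are independent geometric variables with failure probability at most $\zeta$. Hence
$$\mathbb E\,e^{C_2LR_n}\le(2e^{C_2L})^n.$$

If $U=0$, all iterations before the first improvement are unsuccessful, so it occurs by round $R_1$. If $U=l\ge1$, Lemma 5.1 shows that it occurs by round $R_n$ with $n=\lceil C(l+d^2)\rceil$. By (8),
$$\mathbb ET\le(d/\zeta)^C\Big(2e^{C_2L}+C\sum_{l\ge1}e^{-(d+l-1)^5+Cd^2(l+d^2)}\Big)\le e^{CL}.\qquad∎$$

## 6 Consequences for STREGO

STREGO uses $\gamma=2$, $\beta_0=\beta_1=0.7$, $\beta_2=0.5$ and $N_0=10$. Its initial radius lies in $[0.1,0.5]$, and our constants are uniform over this interval. It has three global points and one local point per iteration. Its width is therefore $B=4$, however often these points are replicated. Under (1), inequality (3) gives $\theta\le0.02125$, and hence $15.66\le\Lambda<16$.

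**Corollary 6.1.** *Take these parameter values, assume (1), and let $d$ be large.*

*(i) For $B=4$, one has $1.98^d\le\mathcal N(\mathcal L_d)\le2^d$.*

*(ii) Let $\epsilon=2/\sqrt d$ and let $B$ depend on $d$. For $\mathcal N(\mathcal C_{d,\epsilon})$ to be polynomial in $d$, it is necessary that $B=\Omega(d^2/\log^2d)$ and sufficient that $B\ge d^2/\log d$.*

*Proof.* Part (i) follows from Theorems 4.1 and 5.1, since $1.98<\Lambda^{1/4}<2$. Part (ii) follows from Theorems 4.2 and 5.2. ∎

In particular, replacing the local phase by a poll of $2d$ directions or by linear interpolation leaves an expected cost of $\exp(\Omega(d/\log d))$ on the convex class.

Three remarks delimit these results. First, they are asymptotic worst-case bounds for certified instances. By Lemma 3.1, a method with a bounded number of calls per iteration is not certified. Nothing here contradicts the small-budget experiments of [9].

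Second, for fixed $\theta$, the exponential expectation comes from a heavy tail. By (9), the instance of Theorem 5.1 has polynomial cost at every fixed confidence level. The tail is nevertheless very heavy. With the parameters above, Theorem 4.2(i) gives
$$\mathbb P_f(T>c_0\delta_0^{-4}n)\ge\tfrac14n^{-0.016}$$
for each admissible $n=\beta_0^{-4K}$ and some convex $f$. More reliable estimates strengthen the bound: if $1-p\le1/(2K)$, the probability is at least $\frac18$.

Third, both sides of the threshold are compatible with (1). Take $\beta_0=\beta_1=\beta_2=1/\gamma$ close to one, with $p$ and a small $\varepsilon_v$ fixed. Then (1) holds and $\Lambda<1$.

## 7 Conclusion

We asked whether a good surrogate can make the framework of [9] scalable under its accuracy assumption. In terms of worst-case expected cost, it cannot when $\Lambda>1$ and few new points are visited. Each iteration spent searching for a descent direction shrinks the radius, and each contraction multiplies the cost of the next estimate. For linear objectives on a box, the resulting rate is exactly $\Lambda^{1/B}$ per dimension. For convex objectives, the exponent is essentially the exact-value query complexity divided by $B$.

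Several questions remain. The exponents in Theorems 4.2 and 5.2 differ by a factor $\log(1/\epsilon)$. We have not determined the cost on convex objectives when $\Lambda\le1$. It would also be useful to find the corresponding threshold under the sampling conditions of [8, 16], which our theorems do not cover.
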